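# THE JACOBIAN OF A GROWTH TRANSFORMATION AS A SUM OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Passman proved that the Baum–Eagon transformation of a row homogeneous polynomial with positive coefficients has a diagonalizable Jacobian $J$ with nonnegative eigenvalues at each interior point, and he determined the rank of $J$. We obtain this theorem by differentiating one identity once. In a suitable diagonal inner product, the derivative exhibits $J$ as a positive combination of orthogonal projections. The same inner product gives short proofs of his results on real eigenvalues and on critical points, which hold for positive row homogeneous $C^2$ functions with positive first partial derivatives.

The main result is Theorem 5, and its proof depends only on §1. The corollaries restate the theorems in the matrix language of Passman's paper [5]. Only calculus and the spectral theorem are assumed.

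## 1. Notation.

Let the variables $x_1,\dots,x_{n'}$ be divided into rows, and number them so that each row contains exactly one of $x_{n+1},\dots,x_{n'}$. For $i\le n'$, let $f(i)$ be the index exceeding $n$ in the row of $x_i$. Let $D$ be the set of positive vectors with all row sums $1$, and let $E$ be the space of vectors with all row sums $0$. The first $n$ entries serve as coordinates on both $D$ and $E$.

Throughout, $P$ is a positive $C^2$ function on the positive orthant with positive first partial derivatives. It is *row homogeneous*, that is, homogeneous of some positive degree in each row separately. We write $w_i$ for its degree in the row containing $x_i$. The transformation $y=T(x)$ of Baum and Eagon [1] is then

$$y_i=\frac{x_i}{w_iP}\,\frac{\partial P}{\partial x_i}\qquad (i\le n'). \tag{1.1}$$

By Euler's formula each row of $y$ has sum $1$, so $T(D)\subseteq D$. Hence the derivative of $T$ at a point $x\in D$ is a linear operator $J:E\to E$, where $Ju$ is the derivative of $y$ in the direction $u$. Its matrix in the above coordinates is the $n\times n$ Jacobian of [5], which we also call $J$.

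At the point $x$ we use the inner product

$$\langle u,v\rangle=\sum_{i=1}^{n'}\frac{w_i}{x_i}\,u_iv_i \tag{1.2}$$

on $\mathbf R^{n'}$ and on its subspace $E$. This is the familiar Fisher or Shahshahani metric (see [6]), with each row weighted by its degree.

## 2. Real eigenvalues.

Put $L=\log P$. Subscripts on $L$ and $P$ denote partial derivatives.

**THEOREM 1.** *At each point of $D$, the operator $J$ is self-adjoint for* (1.2). *In particular it is diagonalizable with real eigenvalues.*

*Proof.* Let $u,v\in E$. Differentiate $w_iy_i=x_iL_i$ in the direction $u$, multiply by $v_i/x_i$, and sum over $i$. This gives

$$\langle Ju,v\rangle=\sum_{i=1}^{n'}\frac{L_i}{x_i}\,u_iv_i+\sum_{i,j=1}^{n'}L_{ij}\,v_iu_j , \tag{2.1}$$

which is symmetric in $u$ and $v$. ∎

Passman expresses this symmetry by means of the $n\times n$ matrix

$$N=\Big[\frac{x_j}{w_j}\,(\delta_{ij}-\delta_{f(i)f(j)}x_i)\Big]. \tag{2.2}$$

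**COROLLARY 2.** *At each point of $D$, the matrix $N$ is symmetric and positive definite, and $JN$ is symmetric with $(i,j)$ entry $(x_j/w_j)\,\partial y_i/\partial x_j$.*

*Proof.* Extend the $j$th column of $N$ to a vector $g_j\in\mathbf R^{n'}$ by letting $i$ run up to $n'$ in (2.2). Then $g_j\in E$, and for $u\in E$

$$\langle g_j,u\rangle=u_j-x_j\sum_{f(i)=f(j)}u_i=u_j . \tag{2.3}$$

Thus $g_1,\dots,g_n$ represent the coordinate functionals and form a basis of $E$. Moreover

$$N_{ij}=\langle g_i,g_j\rangle,\qquad (JN)_{ij}=\langle g_i,Jg_j\rangle . \tag{2.4}$$

So $N$ is the Gram matrix of a basis, and $JN$ is symmetric by Theorem 1. Finally

$$(Jg_j)_i=\frac{x_j}{w_j}\Big(\frac{\partial y_i}{\partial x_j}-\sum_{f(k)=f(j)}x_k\frac{\partial y_i}{\partial x_k}\Big),$$

and the last sum vanishes because (1.1) has degree zero in each row. ∎

These two statements contain Lemma 1, Theorem 2 and Corollary 3 of [5].

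## 3. Critical points.

A point $x\in D$ is *critical* if $\sum_i P_iu_i=0$ for all $u\in E$. Let $B(u,v)=\sum_{i,j}P_{ij}u_iv_j$, for $u,v\in E$, be the Hessian form of $P$ restricted to $D$. We write $B$ also for its $n\times n$ matrix.

**THEOREM 3.** *At a critical point,*

$$P\,\langle (J-I)u,v\rangle=B(u,v)\qquad (u,v\in E). \tag{3.1}$$

*Proof.* Here $P_i$ is constant along each row, so each row of $y$ is proportional to the corresponding row of $x$. Both have sum $1$, so $y=x$ and $L_i=w_i$. The first sum in (2.1) is therefore $\langle u,v\rangle$. The second is $B(u,v)/P$, since $L_{ij}=P_{ij}/P-P_iP_j/P^2$ and $\sum_jP_ju_j=0$. ∎

**COROLLARY 4.** *At a critical point, $J=I+NB/P$. If also $\det B\ne0$, then all eigenvalues of $J$ exceed $1$ at a local minimum of $P$ on $D$, and all are less than $1$ at a local maximum.*

*Proof.* Taking $v=g_i$ in (3.1) and using (2.3), we get $P\,((J-I)u)_i=(NBu)_i$. If $Ju=\lambda u$ with $u\neq0$, then (3.1) gives $P(\lambda-1)\langle u,u\rangle=B(u,u)$. A nonsingular $B$ is positive definite at a local minimum and negative definite at a local maximum, which fixes the sign of $\lambda-1$. ∎

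This recovers Theorem 4 and Corollary 5 of [5]. For the EM algorithm, the corresponding formula at a fixed point is due to Dempster, Laird and Rubin [2]. Wang [8, Lemma 3.2] records self-adjointness in the information metric at a regular fixed point of that algorithm.

## 4. Polynomials.

Suppose now that $P=\sum_a m_a$, where $m_a=e_ax_1^{a_1}\cdots x_{n'}^{a_{n'}}$ with $e_a>0$, and $a$ runs over a finite set of exponent vectors. Let $V(P)$ be the span of the differences $a-b$ of these vectors.

**THEOREM 5.** *Let $P$ be a row homogeneous polynomial with positive coefficients. At each point of $D$, the operator $J$ is self-adjoint and positive semi-definite for* (1.2), *and it has rank $\dim V(P)$. In particular it is diagonalizable with real nonnegative eigenvalues.*

*Proof.* Put $\bar a=(a_1/w_1,\dots,a_{n'}/w_{n'})$. Each row of $\bar a$ has sum $1$, so $\bar a-y\in E$. Since $x_i\,\partial m_a/\partial x_i=a_im_a$, the definition (1.1) says that

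$$\sum_a m_a\,(\bar a-y)=0. \tag{4.1}$$

For the same reason, the derivative of $m_a$ in a direction $u\in E$ is $m_a\langle\bar a,u\rangle$. Differentiating (4.1) in this direction gives $P\,Ju=\sum_a m_a\langle\bar a,u\rangle(\bar a-y)$. On subtracting $\langle y,u\rangle$ times (4.1), we obtain

$$P\,Ju=\sum_a m_a\,\langle \bar a-y,\,u\rangle\,(\bar a-y). \tag{4.2}$$

Each nonzero term, as a function of $u$, is a positive multiple of the orthogonal projection onto the line through $\bar a-y$. Hence $J$ is self-adjoint and positive semi-definite.

From (4.2) and its consequence $P\langle Ju,u\rangle=\sum_a m_a\langle\bar a-y,u\rangle^2$, we see that $Ju=0$ exactly when $u$ is orthogonal to every $\bar a-y$. So the rank of $J$ is the dimension of the span of these vectors. By (4.1), $y$ is a weighted average of the $\bar a$, so this span is also the span of the differences $\bar a-\bar b$. Its dimension is $\dim V(P)$, because $a\mapsto\bar a$ is linear and invertible. ∎

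**COROLLARY 6.** *Under the hypotheses of Theorem 5, $JN$ is a symmetric positive semi-definite matrix of rank $\dim V(P)$. The determinant of $J$ is positive when $\dim V(P)=n$, and zero otherwise.*

*Proof.* By (2.4), $JN$ is the matrix of the form $\langle u,Jv\rangle$ in the basis $g_1,\dots,g_n$. Now apply Theorem 5. ∎

This recovers Theorem 6 and Corollary 7 of [5], where the statement about the determinant is attributed to L. Baum.

The ingredients of Theorem 5 are classical. The weighted average of exponent vectors in (4.1) is, up to scaling, the moment map of toric geometry [3, §4.2]. Formula (4.2) is a form of the rule that the derivative of the mean in an exponential family is a covariance. That rule underlies the convergence analyses of Sundberg [7] and of [2]; see also [4].

Those methods give the shortest other route to Theorem 5 known to us. One passes to the coordinates $\log(x_i/x_{f(i)})$ and writes $(w_iy_i)_{i\le n}$ and $(w_ix_i)_{i\le n}$ as gradients of two potentials $F$ and $G$. One then identifies both Hessians as covariance matrices and proves that $G''$ is positive definite. The chain rule shows that $J$ is similar to $F''(G'')^{-1}$, and a factorization of $G''$ makes this product similar to a symmetric matrix. Passman's proof likewise needs the positivity of $N$, the evaluation of $JN$, and a factorization of $N$.

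The simplification here comes from keeping all $n'$ variables, so that the inner product is diagonal and visibly positive. The proof of Theorem 5 then needs no change of coordinates, Hessian, auxiliary matrix or factorization. Self-adjointness, positivity and rank are all read from (4.2).

## 5. Examples.

Take the rows $\{x_1,x_3\}$ and $\{x_2,x_4\}$, and let $P=x_1^2x_2+x_3^2x_4$. Put $p=x_1^2x_2/P$ and $z=(1,1,-1,-1)$. Then $y=(p,p,1-p,1-p)$, and the two vectors $\bar a-y$ are $(1-p)z$ and $-pz$. Formula (4.2) becomes

$$Ju=p(1-p)\,\langle z,u\rangle\,z .$$

Thus $J$ has rank one throughout $D$, and its nonzero eigenvalue is

$$p(1-p)\Big(\frac{2}{x_1x_3}+\frac{1}{x_2x_4}\Big).$$

Next take a single row and $P=x_1x_2/(x_1+x_2)$. This function satisfies the assumptions of §1, with degree $1$. On $D$ we have $y_1=1-x_1$, so $J=-1$. Hence the real eigenvalues of Theorem 1 can be negative when $P$ is not a polynomial with positive coefficients.

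## References

1. L. E. Baum and J. A. Eagon, *An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology*, Bull. Amer. Math. Soc., **73** (1967), 360–363.

2. A. P. Dempster, N. M. Laird and D. B. Rubin, *Maximum likelihood from incomplete data via the EM algorithm*, J. Roy. Statist. Soc. Ser. B, **39** (1977), 1–38.

3. W. Fulton, *Introduction to Toric Varieties*, Ann. of Math. Studies 131, Princeton University Press, 1993.

4. F. Kunstner, R. Kumar and M. Schmidt, *Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent*, AISTATS 2021; arXiv:2011.01170.

5. D. S. Passman, *The Jacobian of a growth transformation*, Pacific J. Math., **44** (1973), 281–290.

6. S. Shahshahani, *A new mathematical framework for the study of linkage and selection*, Mem. Amer. Math. Soc., **17** (1979), no. 211.

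7. R. Sundberg, *An iterative method for solution of the likelihood equations for incomplete data from exponential families*, Comm. Statist. Simulation Comput., **5** (1976), 55–64.

8. Q. Wang, *Expectation-maximization as a spectrally governed relaxation flow*, arXiv:2605.07818 (2026).
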